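\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Over-relaxed plain aggregation V-cycles for multilevel block Toeplitz and random linear systems}
\author{Claude}
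\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the V-cycle that uses piecewise constant aggregation on every level, Galerkin coarse matrices, a fixed polynomial smoother and an over-relaxed coarse grid correction. For real banded multilevel block Toeplitz matrices whose nonnegative symbol is singular only at the origin, with a simple eigenvalue vanishing to order two, we determine which smoothers can make this cycle optimal. If the roots of the smoother satisfy an explicit condition, then over-relaxation by $2$ and a sufficiently large fixed number of additional Richardson steps give a bounded condition number. Otherwise the condition number grows at least like a power of the grid size $n$, for every bounded choice of over-relaxation parameters.

We then apply the cycle, with the optimal parameters of the mean symbol, to uniformly elliptic stationary random coefficients with a finite range of dependence in dimension $m\ge2$. The condition number need no longer be bounded: for independent, identically distributed, nonconstant conductances it lies between two positive powers of $\log n$ with high probability. Nevertheless, for every nonrandom right-hand side, $k$ preconditioned conjugate gradient steps in exact arithmetic leave a mean square relative energy error of at most $C\exp(-k^\beta)$, for any $\beta<1-1/(2m-2)$, with $C$ independent of $n$. A prescribed accuracy is therefore reached, with prescribed probability, in linear time.
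\end{abstract}

\noindent 65N55 (multigrid methods), 65F08 (preconditioners), 15B05 (Toeplitz matrices), 60K37 (random environments)

\section{Introduction}

In this paper we analyse a V-cycle in which every grid transfer operator is a plain, that is piecewise constant, aggregation. We apply it to multilevel block Toeplitz matrices and to their counterparts with random entries, which arise when diffusion in a periodic or random medium is discretized on a uniform grid. Plain aggregation is attractive because its setup amounts to summing entries and its coarse stencils never grow.

An and Su \cite{AS} proved two-grid convergence for an aggregation that turns a block Toeplitz problem into a scalar one. Bolten, Donatelli, Ferrari and Furci \cite{BDFF} combined it with block Jacobi smoothing and used the symbol to select an over-relaxation factor. Their V-cycle aggregates once and then continues with standard interpolation. Repeated aggregation is known to degrade the V-cycle \cite{MN,St}. Over-relaxation, proposed by Blaheta \cite{Bl} and Braess \cite{Br}, is the classical inexpensive remedy, but the published convergence theory relies on a stronger cycle \cite{BEPS,NV} or on a better prolongation \cite{BDH,Kw}. Wong \cite{Wo} has recently shown that the V-cycle with factor $2$ can diverge for a one-dimensional problem with a single jump in the coefficient. It is thus unclear whether over-relaxation can deliver linear complexity in a heterogeneous medium.

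Our first goal is to decide this for block Toeplitz matrices on cubes of side $n=2^L$, with a real banded symbol whose only singularity is a simple eigenvalue vanishing to order two at the origin. The rescaled coarse symbols converge to $\sum_j v_j(2-2\cos\theta_j)$ with explicit weights $v_j$, and the behaviour of the cycle is decided by the position of the roots of the smoothing polynomial relative to these weights. Under the root condition \eqref{eq:root}, the factor $2$ and a sufficiently large fixed number of Richardson steps give an optimal preconditioner. Without it, no fixed number of steps and no bounded sequence of factors does (Theorem \ref{thm:toeplitz}).

Our second and main goal is to treat stationary random coefficients that are uniformly elliptic and have a finite range of dependence, in dimension $m\ge2$. The fluctuations need not be small. We use the cycle that is optimal for the mean symbol. Rare regions of the medium can make its condition number unbounded, and for independent conductances they make the stationary iteration diverge (Theorem \ref{thm:kappa}). Nevertheless, for each nonrandom right-hand side, the preconditioned conjugate gradient method (PCG) converges in mean square at a stretched exponential rate that does not depend on $n$ (Theorem \ref{thm:pcg}, in exact arithmetic). Only arithmetic means of the coefficients enter the root condition, so no homogenized coefficient has to be computed.

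Several ideas come from earlier work. Placing the roots of a smoother at aliasing frequencies is used for smoothed aggregation in \cite{BDH}. We view the product of smoothers and prolongations as a subdivision scheme \cite{CDM}, and the root condition is related to the symmetric zeros of \cite{JW}. The deterministic bounds use the additive subspace framework \cite{Xu} and a lemma of Reusken \cite{Re}. In the random case we use norms that take moments before summing over the grid, as in the annealed estimates of Duerinckx and Otto \cite{DO}, together with an interpolation argument from \cite{DR}.

Section \ref{sec:setting} describes the matrices, the algorithm and the analytical tools. Section \ref{sec:analysis} studies the coarse matrices, proves smoothing, stability and approximation properties, and settles the block Toeplitz case. Section \ref{sec:random} treats random coefficients, and Section \ref{sec:conclusions} lists the limitations and some open questions.

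\section{Aggregation multigrid for structured and random linear systems}\label{sec:setting}

Let $n=2^L$ and $\Omega_\ell=\{1,\dots,2^{L-\ell}\}^m$ for $0\le\ell\le L$. Functions on $\Omega_\ell$ are always extended by zero to $\Z^m$. We write $\nabla u$ and $\nabla^2u$ for all first and second forward differences on $\Z^m$, $\|\cdot\|$ for the Euclidean norm, and $\hat u(\theta)=\sum_xu(x)\ee^{\iota x\cdot\theta}$ with $\iota^2=-1$. Lattice distances are taken in the maximum norm, and $|\theta|$ is the Euclidean distance from $\theta$ to $2\pi\Z^m$. Symmetric matrices are ordered as quadratic forms, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The positive constants $c$, $C$ and those implicit in $\asymp$ may depend on the fixed data of the problem and of the method. They never depend on $n$, on the level or on the realization of the coefficients.

\subsection{Block Toeplitz matrices and their random counterparts}

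Fix a unit vector $q\in\mathbb R^d$. For $u:\Z^m\to\mathbb R^d$ put $Gu=(\nabla(q^Tu),(I-qq^T)u)$. We consider real symmetric, possibly random, operators $\cA=[\mathbf a(x,y)]_{x,y\in\Z^m}$ with $d\times d$ blocks such that:
\begin{itemize}
\item[(A1)] $\mathbf a(x,y)=0$ for $|x-y|>r$, and $\sum_y\mathbf a(x,y)q=0$ for all $x$;
\item[(A2)] $\langle\cA u,u\rangle\asymp\|Gu\|^2$ for all finitely supported $u$;
\item[(A3)] the law of $\cA$ is translation invariant, and the families of block rows indexed by two sets at distance greater than $r$ are independent.
\end{itemize}
The system matrix is the section $\bA=[\mathbf a(x,y)]_{x,y\in\Omega_0}$. We define the mean symbol, its scalar reduction and $m$ weights by
\begin{equation}\label{eq:v}
\ff(\theta)=\sum_{k\in\Z^m}\E\,\mathbf a(k,0)\,\ee^{\iota k\cdot\theta},\qquad
\tilde f=q^T\ff q=\sum_k\tilde f_k\ee^{\iota k\cdot\theta},\qquad
v_j=-\frac12\sum_k|k_j|\,\tilde f_k .
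\end{equation}

The nonrandom case is the block Toeplitz case $\bA=T_n(\ff)$, where $\ff$ is a Hermitian trigonometric polynomial with real Fourier coefficients and
\begin{equation}\label{eq:symbol}
\ker\ff(0)=\operatorname{span}\{q\},\qquad \lambda_{\min}(\ff(\theta))\ge c|\theta|^2 .
\end{equation}
To see that \eqref{eq:symbol} implies (A2), note that $\tilde f\asymp|\theta|^2$ and that $\ff(\theta)$ is uniformly positive definite on $q^\perp$. For $w=tq+w_\perp$ we have $\|tq\|_{\ff}\le C|\theta|\,\|w\|\le C\|w\|_{\ff}$. The triangle inequality then gives $\|w\|_{\ff}^2\asymp|\theta|^2|t|^2+\|w_\perp\|^2$.

The basic random example is the \emph{conductance model}. Here $d=1$ and $\langle\cA u,u\rangle=\sum_ec_e|\nabla u(e)|^2$, where the $c_e$, indexed by the edges of $\Z^m$, are independent and identically distributed in a compact subinterval of $(0,\infty)$. Tensor product Lagrangian finite elements of fixed degree, with independent, identically distributed, uniformly elliptic diffusion tensors on the elements, give examples of $\cA$ with $d>1$.

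\subsection{The over-relaxed V-cycle}

The first grid transfer operator is that of \cite{AS,BDFF}, namely $(\bP y)(x)=y(x)q$. All the others aggregate $2^m$ points: $(Py)(x)=y(\lceil x/2\rceil)$. We write $Q=2^{-m}P^T$ for the corresponding average and put $\mu=2^{m-2}$. The rescaled Galerkin operators are
\[
\cA_0=\bP^T\cA\bP,\qquad \cA_{\ell+1}=2^{1-m}P^T\cA_\ell P,
\]
and their sections $A_\ell$ on $\Omega_\ell$ satisfy the same relations. Every $\cA_\ell$ has zero row sums and bandwidth at most $r$. Since $\|\nabla Py\|^2=2^{m-1}\|\nabla y\|^2$, we have
\begin{equation}\label{eq:ell}
\langle\cA_\ell y,y\rangle\asymp\|\nabla y\|^2
\end{equation}
uniformly in $\ell$. Fix a nonrandom bound $\Lambda$ for all the norms $\|\cA_\ell\|$, a number $0<\tau<1/\Lambda$, and a real polynomial $s$ with $s(0)=1$. The smoother on level $\ell$ has iteration matrix
\[
S_\ell=s_\nu(A_\ell),\qquad s_\nu(\lambda)=s(\lambda)(1-\tau\lambda)^\nu .
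\]
We call $s_\nu$ \emph{admissible} if the polynomial $(1-s_\nu(\lambda)^2)/\lambda$ is positive on $[0,\Lambda]$, and we always assume this. It holds for all large $\nu$, because $|s(\lambda)|\le\ee^{C\lambda}$ on that interval.

\begin{algorithm}
\caption{$x=B_\ell b$ for $\ell<L$, with $B_L=A_L^{-1}$ and over-relaxation parameters $\alpha_\ell>0$}
\begin{algorithmic}
\STATE 1. Starting from $x=0$, apply the smoother to $A_\ell x=b$.
\STATE 2. $y=B_{\ell+1}\,2^{1-m}P^T(b-A_\ell x)$.
\STATE 3. $x\leftarrow x+\alpha_\ell Py$.
\STATE 4. Apply the smoother again.
\end{algorithmic}
\end{algorithm}

The choice $\alpha_\ell=1$ is the usual Galerkin cycle. The complete preconditioner $\bB$ is obtained by performing the same four steps for $\bA$, with the correction $\bP B_0\bP^T$ and the block Jacobi smoother $\bS=I-\omega D^{-1}\bA$. Here $D$ is the block diagonal of $\bA$, and $\omega>0$ is fixed so that $\omega\bA\le(2-c)D$. One application of $\bB$ costs $O(n^m)$ operations.

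Put $M_\ell=S_\ell P$, $\bM=\bS\bP$, $R_\ell=(I-S_\ell^2)A_\ell^{-1}$ for $\ell<L$, $R_L=A_L^{-1}$ and $\bR=\bA^{-1}-\bS\bA^{-1}\bS^T$. Then $R_\ell\asymp I$ and $\bR\asymp I$. For any family of prolongations we write $M_{j,\ell}=M_j\cdots M_{\ell-1}$, with $M_{j,j}=I$. Unrolling the recursion gives
\begin{equation}\label{eq:B}
\bB=\bR+\bM B_0\bM^T,\qquad
B_0=\sum_{\ell=0}^L\varpi_\ell\,\mu^{-\ell}M_{0,\ell}R_\ell M_{0,\ell}^T,\qquad
\varpi_\ell=\prod_{j<\ell}\frac{\alpha_j}2 .
\end{equation}
We shall use the additive Schwarz identity (see \cite{Xu} for this framework): if the $R_i$ and $B=\sum_iF_iR_iF_i^T$ are positive definite, then
\begin{equation}\label{eq:schwarz}
\langle B^{-1}u,u\rangle=\min\Big\{\sum_i\langle R_i^{-1}y_i,y_i\rangle:\ u=\sum_iF_iy_i\Big\}.
\end{equation}

\subsection{Local operators and mixed norms}

An operator between the functions of two levels, whose indices differ by at most a constant, is \emph{local} if its entries are bounded by $C$ and each row is supported within distance $C$ of its own position. A property holds \emph{away from the boundary} if it holds for all rows farther than a fixed distance from the complement of the grid.

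Let $Z=-Z$ be a finite set of nonzero frequencies. Let $\cZ$ be the span of the functions $\ee^{\iota z\cdot x}$ with $z\in Z$, and let $\cN$ be the sum of $\cZ$ and the affine functions. Define
\[
W(\theta)=\min\{|\theta|^4,\operatorname{dist}(\theta,Z)^2\},\qquad [u]^2=\int_{[-\pi,\pi]^m}W|\hat u|^2 .
\]
For $Z=\emptyset$ we take $W=|\theta|^4$, so that $[u]\asymp\|\nabla^2u\|$.

\begin{lemma}\label{lem:rows}
Let $T$ be a local operator acting on functions supported in $\Omega_\ell$.
\begin{itemize}
\item[(a)] If $T$ annihilates constants away from the boundary, then $T=N\nabla$ with $N$ local. The entries of each row of $N$ are fixed bounded linear combinations of the entries of the same row of $T$.
\item[(b)] If $T$ annihilates $\cN$ away from the boundary, then $\|Tu\|\le C[u]$.
\end{itemize}
The same holds on the whole lattice.
\end{lemma}
\begin{proof}
The space $\cN$ is finite dimensional and translation invariant, so its elements are determined by their values on any cube of a fixed size. To a row near the boundary we may add bounded entries on such a cube outside $\Omega_\ell$, without changing $Tu$. We may therefore assume that every row annihilates $\cN$ or, in case (a), the constants. A row with zero sum is a combination of differences along short paths, which proves (a). In case (b) the recentred rows form a bounded subset of a fixed finite dimensional space of finitely supported functionals annihilating $\cN$. The symbol of each element of a basis of that space vanishes on $Z$, and to second order at $0$. Its squared modulus is thus at most $CW$, and Parseval's identity gives the claim.
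\end{proof}

For a random function $u$ on $\Z^m$ and a sequence $y=(y_\ell)_{\ell\ge0}$ of such functions, set
\[
\|u\|_p=\Big(\sum_x\|u(x)\|_{L^p(\Pb)}^2\Big)^{1/2},\qquad
\tn{y}_p=\Big\|\Big(\sum_\ell4^{-\ell}|P^\ell y_\ell|^2\Big)^{1/2}\Big\|_p .
\]
Both norms increase with $p$. If only $y_\ell$ is nonzero, then $\tn y_p=\mu^{\ell/2}\|y_\ell\|_p$. For nonrandom arguments, $\|u\|_p=\|u\|$ and $\tn y_p^2=\sum_\ell\mu^\ell\|y_\ell\|^2$.

Let $\Delta_i=P^iQ^i-P^{i+1}Q^{i+1}$ be the dyadic martingale differences, and let $F^*$ be the Hardy--Littlewood maximal function of $F$ on $\Z^m$, taken separately for each realization. For $4/3\le p\le4$ we have
\begin{equation}\label{eq:harm}
\|F\|_p\le C\Big\|\Big(\sum_{i\ge0}|\Delta_iF|^2\Big)^{1/2}\Big\|_p,\qquad
\Big\|\Big(\sum_\ell|F_\ell^*|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_\ell|F_\ell|^2\Big)^{1/2}\Big\|_p ,
\end{equation}
the first for finitely supported $F$. These are the Burkholder and Fefferman--Stein inequalities with values in the UMD lattices $L^p$ and $L^p(\ell^2)$ \cite{RdF}. We also use the Riesz--Thorin theorem and duality for mixed norms \cite{BP}.

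\begin{lemma}\label{lem:diag}
Let $K_{i\ell}$, $i,\ell\ge0$, be nonrandom operators from level $\ell$ to level $i$ such that, for some $\vartheta<1$,
\[
\mu^{i/2}\|K_{i\ell}y\|\le C\vartheta^{|i-\ell|}\mu^{\ell/2}\|y\| .
\]
Suppose that $K_{i\ell}$ couples only aggregates whose distance on the finest lattice is at most $C2^{\max(i,\ell)}$. Then there is $\gamma_0>0$ such that $y\mapsto(\sum_\ell K_{i\ell}y_\ell)_i$ has norm at most $C$ in $\tn\cdot_p$ whenever $|1/p-1/2|\le\gamma_0$.
\end{lemma}
\begin{proof}
Fix $t=i-\ell$. On sequences $(F_\ell)$ of functions on the finest lattice, normed as on the right of \eqref{eq:harm}, consider the map $F_\ell\mapsto2^{-t}P^iK_{i\ell}Q^\ell F_\ell$. For $p=2$ its norm is at most $C\vartheta^{|t|}$. The image of $F_\ell$ is bounded pointwise by $C^{1+|t|}F_\ell^*$, so the norm is at most $C^{1+|t|}$ for $p=4/3$ and $p=4$. By interpolation it decays geometrically in $|t|$ when $p$ is close to $2$. Take $F_\ell=2^{-\ell}P^\ell y_\ell$ and sum over $t$.
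\end{proof}

\section{Aggregation and Over-relaxation: V-cycle Convergence Analysis}\label{sec:analysis}

We first show that the coarse matrices approach a scalar constant coefficient model. We analyse the model in Subsection \ref{ssec:smoothing}, and in Subsections \ref{ssec:stability} and \ref{ssec:approx} we derive estimates that tolerate perturbations of it. These estimates serve both the Toeplitz and the random case.

\subsection{Matrices and Symbols at the Coarser Levels}

Let $\cA^\circ$ be the convolution operator with symbol $a(\theta)=\sum_jv_j(2-2\cos\theta_j)$, and let $A_\ell^\circ$ be its section on $\Omega_\ell$. The model prolongations are $M_\ell^\circ=s_\nu(A_\ell^\circ)P$ on the grids and $M=s_\nu(\cA^\circ)P$ on the lattice.

\begin{lemma}\label{lem:coarse}
Every entry of $\E\cA_\ell-\cA^\circ$ is $O(2^{-\ell})$. Moreover $v_j>0$ and $4\sum_jv_j\le\Lambda$. Every entry $\zeta$ of $M_\ell-M_\ell^\circ$ satisfies
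\begin{equation}\label{eq:tail}
\Pb\big(|\zeta|>t+C2^{-\ell}\big)\le C\exp\big(-c\,2^{(m-1)\ell}t^2\big),\qquad t>0,
\end{equation}
and $|\zeta|\le C2^{-\ell}$ in the Toeplitz case.
\end{lemma}
\begin{proof}
Put $b=2^\ell$; we may assume $b\ge r$. Counting pairs of points in two aggregates gives
\[
\E\cA_\ell(X+K,X)=b^{1-m}\sum_k\tilde f_k\prod_{j=1}^m(b-|k_j-bK_j|)_+ .
\]
Since $\tilde f_k=\tilde f_{-k}$, this is $-v_j+O(1/b)$ for $K=\pm e_j$. It is $O(1/b)$ for every other $K\ne0$, and the diagonal is determined by the zero row sums. The bounds on the $v_j$ follow by passing to the limit in \eqref{eq:ell} and in $\|\E\cA_\ell\|\le\Lambda$.

An off-diagonal entry of $\cA_\ell$ is $b^{1-m}$ times a sum of $O(b^{m-1})$ bounded variables, one for each block row near a face of the aggregate. Sorting these rows by their index modulo $r+1$ yields boundedly many sums of independent variables. Hoeffding's inequality gives \eqref{eq:tail} for the off-diagonal entries of $\cA_\ell-\cA^\circ$, and hence for the diagonal ones. Finally, $|\zeta|$ is at most $C$ times the largest of boundedly many such entries.
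\end{proof}

The next lemma shows that the block step costs only a constant factor.

\begin{lemma}\label{lem:block}
If $\lambda_1A_0^{-1}\le B'\le\lambda_2A_0^{-1}$ with $0<\lambda_1\le1\le\lambda_2$, then
$c\lambda_1\bA^{-1}\le\bR+\bM B'\bM^T\le\lambda_2\bA^{-1}$.
\end{lemma}
\begin{proof}
The upper bound follows from $\bP A_0^{-1}\bP^T\le\bA^{-1}$ and the definition of $\bR$. Given $u$, put $y=\bP^Tu$ and $w=u-\bM y=(I-\bP\bP^T)u+\omega D^{-1}\bA\bP y$. By (A2), $\|w\|+\|y\|_{A_0}\le C\|u\|_{\bA}$, so \eqref{eq:schwarz} gives the lower bound.
\end{proof}

\subsection{Root Condition and Smoothing Property}\label{ssec:smoothing}

Put $\sigma_j(t)=s(4v_j\sin^2(t/2))$. The \emph{root condition} is:
\begin{equation}\label{eq:root}
\text{for every $j$ and every odd integer $h$ there is $i\ge0$ such that }\sigma_j(h\pi/2^i)=0 .
\end{equation}
It is unchanged if $s$ is replaced by $s_\nu$, because $1-\tau\lambda>0$ on $[0,\Lambda]$. It holds, for instance, if $s(4v_j)=0$ for all $j$. We assume \eqref{eq:root} until the end of Subsection \ref{ssec:approx}.

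Say that $t=h\pi/2^i$, with $h$ odd, has \emph{depth} $i$. Let $Z$ consist of the frequencies $te_j$, with $t$ of some depth $i\ge0$, for which $\sigma_j(t),\sigma_j(2t),\dots,\sigma_j(2^it)$ are all nonzero. The $\sigma_j$ have finitely many zeros modulo $2\pi$, so there is $k_0$ such that no zero has depth greater than $k_0$. By \eqref{eq:root}, all points of $Z$ have depth less than $k_0$, and $Z$ is finite. By construction,
\begin{equation}\label{eq:tree}
\text{if $t=\pi$ or $2te_j\in Z$, then $\sigma_j(t)=0$ or $te_j\in Z$.}
\end{equation}
The spaces $\cZ$, $\cN$ and the seminorm $[\,\cdot\,]$ refer to this $Z$ unless stated otherwise.

Let $\cI$ be the tensor product of the one-dimensional interpolation
\[
(\cI y)(2X)=\tfrac34y(X)+\tfrac14y(X+1),\qquad (\cI y)(2X-1)=\tfrac34y(X)+\tfrac14y(X-1).
\]
On affine functions, $\cI$ and $Q$ are inverse to each other. For $\phi(X)=X_j$ we have $P\phi=\cI\phi-\frac14(-1)^{x_j}$, and $s_\nu(\cA^\circ)$ fixes affine functions. Also, $P$ maps $\ee^{\iota t'X_j}$ to a combination of the two functions $\ee^{\iota tx_j}$ with $2t\equiv t'$, which raises the depth by one. Thus \eqref{eq:tree} gives
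\begin{equation}\label{eq:alg}
M\phi-\cI\phi\in\cZ\ \text{ for affine }\phi,\qquad M\cZ\subset\cZ,\qquad M^{k_0}\cZ=\{0\}.
\end{equation}

\begin{theorem}\label{thm:smoothing}
Under \eqref{eq:root} there is $\nu_0$ such that, for each $\nu\ge\nu_0$ and all $j\le\ell$,
\[
\mu^{j/2}[M_{j,\ell}^\circ y]\le C\,(8/9)^{(\ell-j)/2}\mu^{\ell/2}\|y\| .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the lattice.} Let $\psi(\theta)=\prod_j\cos^2(\theta_j/2)$ and $F=4s(a)^2\psi W$. Since $|\widehat{Py}(\theta)|^2=4^m\psi(\theta)|\hat y(2\theta)|^2$,
\[
[My]^2=\mu\int\sum_{2\theta\equiv\xi}F(\theta)(1-\tau a(\theta))^{2\nu}\,|\hat y(\xi)|^2\,d\xi .
\]
We claim that $F(\theta)\le CW(2\theta)$. It suffices to check this near the points $\theta_*$ with $2\theta_*\in Z\cup\{0\}$.
\begin{itemize}
\item If $2\theta_*\in Z$, then either a coordinate of $\theta_*$ equals $\pi$ or \eqref{eq:tree} applies. One of $\psi$, $s(a)^2$, $W$ therefore vanishes to second order at $\theta_*$.
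\item If $2\theta_*\equiv0$ and $\theta_*\not\equiv0$, then either two coordinates equal $\pi$, or $\theta_*=\pi e_j$ and \eqref{eq:tree} applies. In both cases $F$ vanishes to fourth order.
\item As $\theta\to0$, $F(\theta)/W(2\theta)\to1/4$.
\end{itemize}
This proves the claim. Choose a small neighbourhood of $0$ on which the last ratio is at most $1/3$. It contains at most one solution of $2\theta\equiv\xi$, and outside it $(1-\tau a)^{2\nu}\to0$ uniformly. Hence, for large $\nu$,
\begin{equation}\label{eq:int}
[My]^2\le\tfrac12\mu[y]^2 .
\end{equation}

\emph{Step 2: the boundary.} On every level let $w(x)=x_1$ and $|u|_w=\max_x|u(x)|/w(x)$. Put $V=I-\tau A_\ell^\circ$ and $V'=2V-I$. Since $4\tau\sum_jv_j<1$, the entries of $V'$ are nonnegative. Since $A_\ell^\circ w\ge0$ pointwise, $|V'|_w\le1$. As in \cite{Re}, the binomial expansion gives
\[
|\tau A_\ell^\circ V^\nu|_w=2^{-\nu-1}|(I-V')(I+V')^\nu|_w\le2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\longrightarrow0 .
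\]
Now $s(\lambda)-1$ is divisible by $\lambda$, $|A_\ell^\circ|_w\le1/\tau$ and $|P|_w\le1$. Hence $|M_\ell^\circ-V^\nu P|_w\to0$, uniformly in the size of the grid.

Next, $Pw\le\frac12(w+1)$, so $V^\nu Pw\le\frac12(w+V^\nu1)$. The number $(V^\nu1)(x)$ is at most the probability that a fixed lazy symmetric random walk on $\Z$, started at $x_1$, stays positive for $\nu$ steps. This probability is at most $1$ and tends to $0$ for each $x_1$, so $|V^\nu1|_w\to0$ uniformly in the size of the grid. Consequently $|M_\ell^\circ|_w\le2/3$ for large $\nu$. The same argument applies to every face of the cube. We now fix $\nu$ large enough for Steps 1 and 2.

\emph{Step 3: combination.} Let $u_j=M_{j,\ell}^\circ y$, and let $\Gamma_j$ be a boundary layer of $\Omega_j$ of fixed width. Each value $u_j(x)$ depends on boundedly many values of $y$. For $x\in\Gamma_j$, Step 2 bounds it by $C(2/3)^{\ell-j}$ times the largest of their moduli. Each value of $y$ affects $O(2^{(m-1)(\ell-j)})$ points of $\Gamma_j$, so
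\[
\mu^j\sum_{x\in\Gamma_j}|u_j(x)|^2\le C(8/9)^{\ell-j}\mu^\ell\|y\|^2 .
\]
The difference $u_j-Mu_{j+1}$ is a local operator applied to the restriction of $u_{j+1}$ to such a layer. By \eqref{eq:int}, the numbers $t_j=\mu^{j/2}[u_j]$ satisfy
\[
t_j\le2^{-1/2}t_{j+1}+C(8/9)^{(\ell-j)/2}\mu^{\ell/2}\|y\|,\qquad t_\ell\le C\mu^{\ell/2}\|y\| .
\]
The assertion follows because $1/2<8/9$.
\end{proof}

\subsection{Stability of the Composite Prolongations}\label{ssec:stability}

Fix $\nu\ge\nu_0$. By a \emph{perturbed family} we mean local, possibly random, prolongations $M_\ell'$ from $\Omega_{\ell+1}$ to $\Omega_\ell$ that preserve constants away from the boundary. We write $E_\ell=M_\ell'-M_\ell^\circ$. The $M_\ell$ form such a family.

\begin{theorem}\label{thm:stability}
Assume \eqref{eq:root} and $\nu\ge\nu_0$. There is $\gamma_0\in(0,1/4]$ with the following property. Let $(M'_\ell)$ be a perturbed family, let $\gamma_\ell'\ge0$, and let $\epsilon_\ell$ bound the $L^{1/\gamma_\ell'}(\Pb)$ norm of every entry of $E_\ell$. Suppose that $1/p$ and $1/p'$ lie within $\gamma_0$ of $1/2$ and that $1/p'\ge1/p+\sum_\ell\gamma_\ell'$. Then, for every $j$ and all random $y_\ell$ on $\Omega_\ell$,
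\[
\mu^{j/2}\Big\|\nabla\sum_{\ell=j}^LM_{j,\ell}'y_\ell\Big\|_{p'}\le C\exp\Big(C\sum_\ell\epsilon_\ell\Big)\tn y_p .
\]
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:diag} three times and let $\gamma_0$ be the smallest of the resulting numbers.

\emph{Step 1: the interpolation $\cI$.} We show that
\begin{equation}\label{eq:spline}
\Big\|\nabla\sum_\ell\cI^\ell z_\ell\Big\|_p\le C\tn z_p .
\end{equation}
In one dimension, a column of $\cI^\ell$ is $4^{-\ell}$ times the threefold convolution of the indicator of $2^\ell$ consecutive integers. In any dimension the columns are therefore bounded, have supports of diameter $O(2^\ell)$, and have second differences $O(4^{-\ell})$. Let $u=\cI^\ell z$. For $i\le\ell$, Poincar\'e's inequality gives
\[
\|\Delta_i\nabla u\|\le C2^i\|\nabla^2u\|\le C2^{i-\ell}\mu^{\ell/2}\|z\| .
\]
For $i>\ell$, summing a difference over an aggregate of level $i$ leaves only values on two faces. By the Cauchy--Schwarz inequality, $\|P^iQ^i\nabla u\|^2$ is at most $C2^{-i}$ times the sum of $|u|^2$ over all such faces, and this sum is at most $C2^{(m-1)\ell}\|z\|^2$. Hence $\|\Delta_i\nabla u\|\le C2^{(\ell-i)/2}\mu^{\ell/2}\|z\|$. Lemma \ref{lem:diag} thus applies to $K_{i\ell}=2^i(I-PQ)Q^i\nabla\cI^\ell$, for which $2^{-i}P^iK_{i\ell}=\Delta_i\nabla\cI^\ell$. The first inequality in \eqref{eq:harm} yields \eqref{eq:spline}.

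\emph{Step 2: the model, with $p'=p$.} The levels $j,\dots,L$ form a hierarchy of the same kind, so it suffices to treat $j=0$. We may assume $L\ge k_0$, since the assertion is immediate for a bounded number of levels. The convolution $H=\prod_{z\in Z}(I-\cA^\circ/a(z))$ fixes affine functions and annihilates $\cZ$. Put $u_j=\sum_{\ell\ge j}M_{j,\ell}^\circ y_\ell$, $z_L=Hy_L$, and
\[
z_j=Hu_j-\cI Hu_{j+1}=Hy_j+(HM_j^\circ-\cI H)u_{j+1},\qquad j<L.
\]
By \eqref{eq:alg}, the operator in parentheses annihilates $\cN$ away from the boundary. Lemma \ref{lem:rows}(b) and Theorem \ref{thm:smoothing} show that the map $y\mapsto z$ satisfies the hypotheses of Lemma \ref{lem:diag}, so $\tn z_p\le C\tn y_p$. Since $Hu_{k_0}=\sum_{j\ge k_0}\cI^{j-k_0}z_j$, estimate \eqref{eq:spline} gives $\|\nabla Hu_{k_0}\|_p\le C\tn y_p$. Now write
\[
u_0=M^{k_0}Hu_{k_0}+(M_{0,k_0}^\circ-M^{k_0}H)u_{k_0}+\sum_{\ell<k_0}M_{0,\ell}^\circ y_\ell .
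\]
The gradient of the first term is bounded by Lemma \ref{lem:rows}(a). The operator in the second term annihilates $\cN$ away from the boundary by \eqref{eq:alg}, so that term is bounded in the same way as $z$. The last sum has boundedly many local terms. Hence $\|\nabla u_0\|_p\le C\tn y_p$.

\emph{Step 3: the perturbation.} Now let $u_j=\sum_{\ell\ge j}M_{j,\ell}'y_\ell$. Since $u_j=M_j^\circ u_{j+1}+y_j+E_ju_{j+1}$, we have
\[
u_j=\sum_{\ell\ge j}M_{j,\ell}^\circ y_\ell+\sum_{j\le\ell<L}M_{j,\ell}^\circ E_\ell u_{\ell+1}.
\]
Define $1/p_j=1/p+\sum_{\ell\ge j}\gamma_\ell'$ and $t_j=\mu^{j/2}\|\nabla u_j\|_{p_j}$. Lemma \ref{lem:rows}(a) and H\"older's inequality give $\|E_\ell u_{\ell+1}\|_{p_\ell}\le C\epsilon_\ell\|\nabla u_{\ell+1}\|_{p_{\ell+1}}$. Apply Step 2 to the first sum and to each term of the second, and use $p_j\le p_\ell\le p$. We obtain
\[
t_j\le C\tn y_p+C\sum_{j\le\ell<L}\epsilon_\ell t_{\ell+1}.
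\]
The discrete Gronwall inequality completes the proof.
\end{proof}

\subsection{Approximation Property}\label{ssec:approx}

\begin{theorem}\label{thm:twosided}
Assume \eqref{eq:root} and $\nu\ge\nu_0$, and fix a realization of $\cA$. Let $(M_\ell')$ be a perturbed family for which the entries of $E_\ell$ have modulus at most $\epsilon_\ell$. Then $B'=\sum_\ell\mu^{-\ell}M_{0,\ell}'R_\ell(M_{0,\ell}')^T$ satisfies
\[
\frac{c}{1+\sum_\ell\epsilon_\ell^2}\,A_0^{-1}\le B'\le C\exp\Big(C\sum_\ell\epsilon_\ell\Big)A_0^{-1}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:ell}, \eqref{eq:schwarz} and Theorem \ref{thm:stability} with nonrandom data and $\gamma'_\ell=0$.

For the lower bound, let $u$ be a function on $\Omega_0$ and put $z_\ell=Q^\ell u$. A difference of $z_\ell$ is an average of differences of $u$ with step $2^\ell$. Jensen's inequality and Parseval's identity give, for $i=1,2$,
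\[
\mu^\ell\|\nabla^iz_\ell\|^2\le C\int4^{-\ell}\min\{1,2^\ell|\theta|\}^{2i}|\hat u|^2 .
\]
Consequently
\begin{equation}\label{eq:LP}
\mu^\ell\|\nabla z_\ell\|^2\le C\|\nabla u\|^2,\qquad \sum_\ell\mu^\ell\|\nabla^2z_\ell\|^2\le C\|\nabla u\|^2 .
\end{equation}
Let $u_\ell$ be the restriction of $M^{k_0}Q^{k_0}z_\ell$ to $\Omega_\ell$. Put $y_L=u_L$ and $y_\ell=u_\ell-M_\ell'u_{\ell+1}$ for $\ell<L$. Then
\[
u=(u-u_0)+\sum_\ell M_{0,\ell}'y_\ell,
\]
and $\|u-u_0\|\le C\|\nabla u\|$ by Lemma \ref{lem:rows}(a).

Away from the boundary, $u_\ell-M_\ell^\circ u_{\ell+1}=M^{k_0}(I-MQ)Q^{k_0}z_\ell$. This operator annihilates affine functions: by \eqref{eq:alg}, $(I-MQ)\phi=(\cI-M)Q\phi$ lies in $\cZ$ for affine $\phi$, and $M^{k_0}\cZ=\{0\}$. We apply Lemma \ref{lem:rows}(b), with the empty set of frequencies, to this term and Lemma \ref{lem:rows}(a) to $E_\ell u_{\ell+1}$. This gives
\[
\|y_\ell\|\le C\|\nabla^2z_\ell\|+C\epsilon_\ell\|\nabla z_\ell\|,\qquad \|y_L\|\le C\|\nabla^2z_L\| .
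\]
After adding $u-u_0$ to $y_0$, we obtain from \eqref{eq:LP} that $\sum_\ell\mu^\ell\|y_\ell\|^2\le C(1+\sum_\ell\epsilon_\ell^2)\|\nabla u\|^2$. The lower bound follows from \eqref{eq:schwarz}.
\end{proof}

\subsection{Multigrid Optimality for Block Toeplitz Matrices}

We no longer assume \eqref{eq:root}. The next lemma shows that its failure makes the energy of a prolongated unit vector $\delta_X$ grow geometrically with the level.

\begin{lemma}\label{lem:growth}
Let $f_i$ be real-valued trigonometric polynomials of bounded degree, with $f_i(0)=0$, that converge to $\sum_jv_j'(2-2\cos\theta_j)$. Let $\mathcal M_i$ be $P$ followed by the convolution with symbol $s_\nu(f_i)$, and let $\Sigma$ be a finitely supported convolution that preserves constants. Then
\[
\mu^{-\ell}\|\nabla\Sigma\mathcal M_{0,\ell}\delta_X\|^2\ge c\rho^\ell\qquad\text{for all }\ell\ge0
\]
holds with $\rho=1$. It holds with some $\rho\in(1,2]$ if $s_\nu$ violates \eqref{eq:root} for the weights $v_j'$.
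\end{lemma}
\begin{proof}
The function $u=\Sigma\mathcal M_{0,\ell}\delta_X$ has sum $2^{m\ell}$ and a support of diameter $O(2^\ell)$. The case $\rho=1$ follows from the Poincar\'e and Cauchy--Schwarz inequalities.

Suppose that \eqref{eq:root} fails for $j=1$ and the odd integer $h$. The functions $g_i(t)=s_\nu(f_i(te_1))^2$ converge uniformly to a trigonometric polynomial $g$ with $g(0)=1$ and $g(h\pi/2^i)>0$ for all $i\ge0$. Let $F_0(t)$ be the squared modulus of the symbol of $\Sigma$ at $te_1$, and define
\[
F_{i+1}(\xi)=\sum_{2t\equiv\xi}g_i(t)F_i(t).
\]
Let $U(x_1)$ be the sum of $u$ over the other coordinates. Then $\|\nabla u\|^2\ge c\,2^{-(m-1)\ell}\|\nabla U\|^2$ and $\hat U(t)=\hat u(te_1)$. Using $(1-\ee^{\iota t})\prod_{i<\ell}(1+\ee^{\iota2^it})=1-\ee^{\iota2^\ell t}$, we get
\begin{equation}\label{eq:transfer}
\mu^{-\ell}\|\nabla u\|^2\ge c\,2^\ell\int_{-\pi}^\pi F_0(t)\prod_{i<\ell}g_i(2^it)\,|1-\ee^{\iota2^\ell t}|^2\,dt
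=c\int_{-\pi}^\pi F_\ell(\xi)\,|1-\ee^{\iota\xi}|^2\,d\xi .
\end{equation}
The product $\Phi(\xi)=\prod_{i\ge1}g(\xi/2^i)$ converges locally uniformly, with $\Phi(0)=1$ and $\Phi(2\pi h)>0$. Choose $\rho_1>1$ and $t_0\in(0,\pi)$ such that, on $I_0=[-t_0,t_0]$,
\[
\Phi(\xi)+\Phi(\xi+2\pi h)>\rho_1,\qquad F_0\ge\tfrac12,\qquad g_i\ge\tfrac12\ \text{ for all }i .
\]
Then $\min_{I_0}F_{i+1}\ge\frac12\min_{I_0}F_i$ for every $i$.

Fix $N$ so large that the first inequality also holds for the partial products with $N$ factors, and that $2^{-N}\xi$ and $2^{-N}(\xi+2\pi h)$ lie in $I_0$ whenever $\xi$ does. In the sum that expresses $F_{i+N}(\xi)$ through $F_i$, keep only these two points. Since $g_i\to g$, we obtain $\min_{I_0}F_{i+N}\ge\rho_1\min_{I_0}F_i$ for all large $i$. Hence $\min_{I_0}F_\ell\ge c\rho_1^{\ell/N}$, and \eqref{eq:transfer} proves the claim.
\end{proof}

We shall also use the fact that, for any parameters and any realization,
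\begin{equation}\label{eq:lmin}
\lambda_{\min}(\bB\bA)\le C .
\end{equation}
Indeed, $M_0^T\bM^T$ has a nonzero null vector $w$, for which \eqref{eq:B} gives $\langle\bB w,w\rangle\le C\|w\|^2\le C\langle\bA^{-1}w,w\rangle$.

\begin{theorem}\label{thm:toeplitz}
Let $\bA=T_n(\ff)$ with $n=2^L$, where $\ff$ is a Hermitian $d\times d$ trigonometric polynomial in $m\ge1$ variables that has real Fourier coefficients and satisfies \eqref{eq:symbol}.
\begin{itemize}
\item[(a)] If $s$ satisfies \eqref{eq:root}, $\nu\ge\nu_0$ is fixed and $\alpha_\ell=2$ for all $\ell$, then $\kappa(\bB\bA)\le C$.
\item[(b)] If $s$ violates \eqref{eq:root}, then for every admissible $s_\nu$ and every $\bar\alpha>0$ there are $c,\eta>0$ such that $\kappa(\bB\bA)\ge cn^\eta$ for all choices of $\alpha_\ell\in(0,\bar\alpha]$.
\item[(c)] If $\alpha_\ell=\alpha\ne2$ for all $\ell$, then a bound $\kappa(\bB\bA)\ge cn^\eta$ holds for every admissible $s_\nu$.
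\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem \ref{thm:twosided}, with $\epsilon_\ell=C2^{-\ell}$ from Lemma \ref{lem:coarse}, and Lemma \ref{lem:block}.

For (b) and (c) we may assume that $n$ is large. Let $f_i$ be the symbol of $\cA_i$, and let $\Sigma$ be the lattice version of $\bP^T\bM$. For $\ell\le L-C$ and a central point $X$ of $\Omega_\ell$, the vector $u=\bM M_{0,\ell}\delta_X$ is not affected by the boundary. By \eqref{eq:B}, $\bB\ge c\varpi_\ell\mu^{-\ell}uu^T$, and by (A2), $\|u\|_{\bA}\ge c\|\nabla\bP^Tu\|$. Lemma \ref{lem:growth} gives
\begin{equation}\label{eq:max}
\lambda_{\max}(\bB\bA)\ge c\,\varpi_\ell\,\rho^\ell .
\end{equation}
Since the $\alpha_\ell$ are bounded above, this extends to all $\ell\le L$.

Next take $w(x)=\chi(x/n)$, where $\chi\ne0$ is smooth and supported in $(\frac13,\frac23)^m$. The operator $\mathcal M_i^T$ maps $\ee^{\iota\theta\cdot x}$ to $2^m(1+O(|\theta|))\ee^{2\iota\theta\cdot X}$, where we recall that $|\theta|$ is bounded. For $\xi\in\mathbb R^m$ and $\ell\le L$, the image of $\ee^{\iota\xi\cdot x/n}$ under $\mathcal M_{0,\ell}^T\Sigma^T$ therefore has modulus at most
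\[
C2^{m\ell}\prod_{i\ge1}\big(1+C\min\{1,2^{-i}\|\xi\|\}\big)\le C2^{m\ell}(1+\|\xi\|)^C .
\]
By Fourier inversion of $\chi$, all entries of $M_{0,\ell}^T\bM^T\bP w$ are $O(2^{m\ell})$. The boundary interferes only on boundedly many coarsest levels, and these change only the constant. Hence $\langle\bB\bP w,\bP w\rangle\le Cn^m\sum_\ell\varpi_\ell4^\ell$, while $\langle\bA^{-1}\bP w,\bP w\rangle\ge\|w\|^4/\|w\|_{A_0}^2\ge cn^{m+2}$. Thus
\begin{equation}\label{eq:min}
\lambda_{\min}(\bB\bA)\le C\sum_{\ell=0}^L\varpi_\ell4^{\ell-L}.
\end{equation}
In case (b) we have $1<\rho\le2$, and \eqref{eq:max} and \eqref{eq:min} give $\kappa^{-1}\le C\sum_\ell\rho^{-\ell}4^{\ell-L}\le C\rho^{-L}$. In case (c) with $\alpha<2$, use \eqref{eq:min} and \eqref{eq:max} with $\ell=0$. With $\alpha>2$, use \eqref{eq:lmin} and \eqref{eq:max} with $\ell=L$.
\end{proof}

\begin{remark}
In case (a), replacing $B_0$ by a sufficiently small fixed multiple of itself places the spectrum of $\bB\bA$ in $[c,1]$, by Lemma \ref{lem:block}. The cycle then also converges uniformly as a stationary method.
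\end{remark}

\begin{remark}
The restriction to zeros of order two matters, since aggregation need not preserve higher orders, contrary to the statement of \cite[Theorem 2]{BDFF}. Let $\zeta=1-\ee^{\iota\theta}$ and $\ff=\mathbf g^H\mathbf g$ with $\mathbf g=\left[\begin{smallmatrix}1&\zeta\\0&\zeta^2\end{smallmatrix}\right]$. Then $\lambda_{\min}(\ff)\asymp|\theta|^4$, but $\tilde f=|\zeta|^2+|\zeta|^4$.
\end{remark}

\subsection{Choice of the Parameters}

The polynomial $s(\lambda)=\prod_j(1-\lambda/(4v_j))$ always satisfies \eqref{eq:root}, and repeated factors can be dropped. For bilinear finite elements for the Laplacian in two dimensions, \eqref{eq:v} gives $v_1=v_2=1$. For the conductance model it gives $v_j=\E c_e$. In both cases a single Richardson step with parameter $1/(4v_1)$ enforces the root condition. A root at $4v_j$ is not the only possibility: a root at $2v_j$ also works, as does the pair of roots $(2\pm\sqrt2)v_j$.

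The additional $\nu$ steps cannot always be omitted. For $m=d=1$, $\ff=2-2\cos\theta$, $S_\ell=I-A_\ell/4$ and $\alpha_\ell=2$, we have $(M_{0,L}\delta_1)(1)=(3/4)^L$. The boundary then forces $\lambda_{\max}(B_0A_0)\ge c(9/8)^L$, although \eqref{eq:root} holds.

\section{Random Coefficients: the V-cycle as a Preconditioner}\label{sec:random}

Throughout this section we make the following assumption.
\begin{itemize}
\item[(R)] The dimension is $m\ge2$, the operator $\cA$ satisfies (A1)--(A3), $s$ satisfies \eqref{eq:root} for the weights \eqref{eq:v} of the mean symbol, $\nu\ge\nu_0$ is fixed, and $\alpha_\ell=2$ for all $\ell$.
\end{itemize}

\subsection{The Condition Number}

We compare $\bB$ with an auxiliary matrix that is used only in the proofs. Fix a large integer $J$. For $\ell<J$ let $\tilde M_\ell=M_\ell$. For $\ell\ge J$, call a row of $M_\ell$ \emph{bad} if one of its entries differs from that of $M_\ell^\circ$ by more than $\ell^{-2}$. Let $\tilde M_\ell$ be obtained by replacing the bad rows by those of $M_\ell^\circ$. This is a perturbed family. By \eqref{eq:tail}, a given row of level $\ell$ is bad with probability at most
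\begin{equation}\label{eq:bad}
C\exp\big(-c\,2^{(m-1)\ell}\ell^{-4}\big).
\end{equation}
Define $\tilde B_\ell$ and $\tilde\bB$ as in \eqref{eq:B}, with $\tilde M_\ell$ in place of $M_\ell$ and with the same $R_\ell$, $\bR$ and $\bM$.

\begin{lemma}\label{lem:trunc}
For every realization, the spectrum of $\tilde\bB\bA$ lies in $[c/J,\,C2^J]$.
\end{lemma}
\begin{proof}
Theorem \ref{thm:twosided} applies with $\epsilon_\ell=C$ for $\ell<J$ and $\epsilon_\ell=\ell^{-2}$ otherwise. It gives $\tilde B_0\ge(c/J)A_0^{-1}$. Applied to the levels from $J'=\min\{J,L\}$ onwards, it gives $\tilde B_{J'}\le CA_{J'}^{-1}$. The Galerkin relation implies $\mu^{-1}PA_{\ell+1}^{-1}P^T\le2A_\ell^{-1}$. So if $\ell<J'$ and $\tilde B_{\ell+1}\le\lambda A_{\ell+1}^{-1}$ with $\lambda\ge1$, then
\[
\tilde B_\ell\le R_\ell+2\lambda S_\ell A_\ell^{-1}S_\ell\le2\lambda A_\ell^{-1}.
\]
Thus $\tilde B_0\le C2^JA_0^{-1}$, and Lemma \ref{lem:block} completes the proof.
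\end{proof}

\begin{theorem}\label{thm:kappa}
Assume (R). Each of the following holds with probability tending to $1$ as $n\to\infty$.
\begin{itemize}
\item[(a)] For any fixed $\varepsilon>0$, $\kappa(\bB\bA)\le(\log n)^{1/(m-1)+\varepsilon}$.
\item[(b)] In the conductance model, if $c_e$ is not almost surely constant, then $\lambda_{\max}(\bB\bA)$ and $\kappa(\bB\bA)$ are at least $(\log n)^\eta$ for some fixed $\eta>0$. In particular, the spectral radius of $I-\bB\bA$ exceeds $1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Choose $J$ with $2^{(m-1)J}\asymp(\log n)^{1+\varepsilon/2}$. There are $O(n^m)$ rows, so by \eqref{eq:bad} the probability that one of them is bad tends to $0$. If none is bad, then $\bB=\tilde\bB$ and Lemma \ref{lem:trunc} applies.

(b) We show that the medium contains a large patch of a periodic pattern that violates the root condition. Take two disjoint closed intervals of positive probability and bisect each repeatedly, always keeping a half with at least half the probability. This produces points $c_1\ne c_2$ with $\Pb(|c_e-c_i|\le t)\ge ct$ for $0<t\le1$.

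In the pattern, all edges have conductance $c_1$ except those in the first direction. These take the values $c_1$ and $c_2$ according to a function of $x_2$ with period $2^{j_0}$ and mean $v'$. From level $j_0$ onwards, the coarse operators of the pattern have constant coefficients, with weights $(v',c_1,\dots,c_1)$. The polynomial $s_\nu$ has finitely many roots, all nonzero. Hence only finitely many $v'$ between $c_1$ and $c_2$ satisfy $s_\nu(4v'\sin^2(\pi/2^{i+1}))=0$ for some $i\ge0$. We fix a pattern that avoids them, so that \eqref{eq:root} fails with $h=1$.

For this pattern, $\Sigma=Q^{j_0}\bM M_{0,j_0}$ is, on the lattice, a convolution that preserves constants. Lemma \ref{lem:growth}, applied from level $j_0$, and the first estimate in \eqref{eq:LP} give
\begin{equation}\label{eq:plant}
\mu^{-J/2}\|\nabla\bM M_{0,J}\delta_X\|\ge c\rho^{J/2},\qquad\rho>1 .
\end{equation}
The left-hand side depends only on the conductances in a cube of side $C2^J$. It involves a product of $J+1$ bounded operators, so it changes by at most $C_1^Jt$ when each conductance changes by at most $t$. For large $J$, \eqref{eq:plant} therefore holds with $c/2$ if the conductances in the cube are within $C_1^{-J}$ of the pattern. This event has probability at least $\exp(-CJ2^{mJ})$.

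Choose $2^J\asymp(\log n)^{1/(m+1)}$. The probability is then $n^{-o(1)}$, and the grid contains $n^{m-o(1)}$ such cubes with disjoint sets of edges. With probability tending to $1$, the event occurs in one of them. As in \eqref{eq:max}, we then have $\lambda_{\max}(\bB\bA)\ge c\rho^J$. The bound on $\kappa$ follows from \eqref{eq:lmin}.
\end{proof}

\subsection{Convergence of PCG Independently of the Matrix Size}

By Theorem \ref{thm:kappa}(b), the usual estimate in terms of $\kappa$ cannot give a bounded number of iterations. We show instead that the first $k$ Krylov vectors of a given right-hand side hardly feel the bad rows.

\begin{theorem}\label{thm:pcg}
Assume (R), and let $0<\beta<1-\frac1{2(m-1)}$. There is a constant $C$ with the following property. For every $n=2^L$, every nonrandom $b\ne0$ and every $k\ge0$, the solution $x=\bA^{-1}b$ and the $k$th PCG iterate $x_k$, computed in exact arithmetic with preconditioner $\bB$ and $x_0=0$, satisfy
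\[
\E\left[\frac{\|x-x_k\|_{\bA}^2}{\|x\|_{\bA}^2}\right]\le C\exp(-k^\beta).
\]
Consequently, for $\varepsilon,\delta\in(0,1)$, a relative energy error of at most $\varepsilon$ is reached with probability at least $1-\delta$ in $O\big(n^m\log^{1/\beta}(2/(\varepsilon\delta))\big)$ operations.
\end{theorem}
\begin{proof}
For a random operator $T$ between the mixed norm spaces and $0\le\gamma\le\gamma_0$, let $\|T\|_{(\gamma)}$ be the supremum of its norms from exponent $p$ to exponent $p'$, taken over all pairs such that $1/p'=1/p+\gamma$ and both reciprocals lie within $\gamma_0$ of $1/2$. This quantity is nonincreasing in $\gamma$, and
\[
\|T_1T_2\|_{(\gamma+\gamma')}\le\|T_1\|_{(\gamma)}\|T_2\|_{(\gamma')} .
\]
Local random operators satisfy $\|T\|_{(0)}\le C$. By \eqref{eq:harm}, so does the map $R:y\mapsto(R_\ell y_\ell)_\ell$.

\emph{Step 1: bounds with a small loss of integrability.} Let $\cS y=\nabla\sum_\ell M_{0,\ell}y_\ell$, and define $\tilde\cS$ in the same way from the $\tilde M_\ell$. Given $\gamma>0$, apply Theorem \ref{thm:stability} with $\gamma_\ell'=\gamma/((\ell+1)(\ell+2))$. By \eqref{eq:tail} and $m\ge2$, for both families we can take
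\[
\epsilon_\ell=C\min\{1,(\ell+2)\gamma^{-1/2}2^{-\ell/2}\},\qquad\text{so that}\quad\sum_\ell\epsilon_\ell\le C\log(2/\gamma).
\]
Therefore
\begin{equation}\label{eq:S1}
\|\cS\|_{(\gamma)}+\|\tilde\cS\|_{(\gamma)}\le C\gamma^{-C}.
\end{equation}
The same bound holds for each map $y\mapsto\mu^{j/2}\nabla u_j$, where $u_j=\sum_{\ell\ge j}M_{j,\ell}y_\ell$.

\emph{Step 2: the effect of the bad rows.} We have $(\cS-\tilde\cS)y=\tilde\cS z$ with $z_j=(M_j-\tilde M_j)u_{j+1}$. By Lemma \ref{lem:rows}(a), $z_j=N_j\nabla u_{j+1}$, where $N_j$ is local and only its bad rows are nonzero. We spend $\gamma/3$ on $\nabla u_{j+1}$, $\gamma/3$ on $N_j$ through H\"older's inequality and \eqref{eq:bad}, and $\gamma/3$ on $\tilde\cS$. Summing over $j\ge J$, we obtain for each fixed $\gamma>0$
\begin{equation}\label{eq:S2}
\|\cS-\tilde\cS\|_{(\gamma)}\le C_\gamma\exp\big(-c_\gamma2^{(m-1)J}J^{-4}\big).
\end{equation}

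\emph{Step 3: the preconditioners.} Let $\cS^\dagger$ be the adjoint of $\cS$ for the pairing $\E\sum_\ell\mu^\ell\langle z_\ell,y_\ell\rangle$. Then $\nabla B_0\nabla^T=\cS R\cS^\dagger$. Under this pairing, the norms $\tn\cdot_p$ with conjugate exponents are dual up to a constant. Indeed, testing $(2^{-\ell}P^\ell z_\ell)$ against an arbitrary sequence $(F_\ell)$ amounts to pairing $z$ with $y_\ell=2^\ell Q^\ell F_\ell$, and \eqref{eq:harm} bounds the norm of $y$ by that of $(F_\ell)$. Our range of exponents is invariant under conjugation, so \eqref{eq:S1} and \eqref{eq:S2} hold for the adjoints as well.

By (A1) and Lemma \ref{lem:rows}(a), $G\bM=N\nabla$ with $N$ local. Hence
\[
T:=G\bB G^T=G\bR G^T+N\cS R\cS^\dagger N^T,
\]
and likewise for $\tilde T=G\tilde\bB G^T$. It follows that
\begin{equation}\label{eq:T}
\|T\|_{(\gamma)}+\|\tilde T\|_{(\gamma)}\le C\gamma^{-C},\qquad
\|T-\tilde T\|_{(\gamma_0/2)}\le C\exp\big(-c\,2^{(m-1)J}J^{-4}\big).
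\end{equation}
Moreover, $\bA=G^T\bC G$ with $\bC$ local. To see this, write $u=\bP y+w$ with $y=\bP^Tu$, so that $Gu=(\nabla y,w)$. By (A1), $\cA\bP$ is a local operator applied to $\nabla$, and
\[
\langle\cA_0y,y\rangle=-\frac12\sum_{x',x''}\cA_0(x',x'')\,(y(x')-y(x''))^2
\]
is a local quadratic form in $\nabla y$.

\emph{Step 4: comparison of Krylov vectors.} Put $g=G(G^TG)^{-1}b$. This vector is nonrandom, $b=G^Tg$, and $\|g\|\asymp\|x\|_{\bA}$ by (A2). For every $i\ge0$,
\[
G(\bB\bA)^i\bB b=(T\bC)^iTg ,
\]
and the same identity holds with tildes. For $i<k$, the difference $(T\bC)^iT-(\tilde T\bC)^i\tilde T$ telescopes into at most $k$ products, each containing one factor $T-\tilde T$. We spend $\gamma_0/2$ on that factor and $\gamma_0/(2k)$ on each other factor $T$ or $\tilde T$. Start from $1/p=1/2-\gamma_0$, where $\|g\|_p=\|g\|$, and end at the exponent $2$. By \eqref{eq:T}, for $k\ge2$,
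\begin{equation}\label{eq:krylov}
\Big(\E\big\|(\bB\bA)^i\bB b-(\tilde\bB\bA)^i\tilde\bB b\big\|_{\bA}^2\Big)^{1/2}\le k^{Ck}\exp\big(-c\,2^{(m-1)J}J^{-4}\big)\|g\| .
\end{equation}

\emph{Step 5: choice of a polynomial.} Let $1-t\Psi(t)$ be the Chebyshev residual polynomial of degree $k$ for the interval $[c/J,C2^J]$ of Lemma \ref{lem:trunc}. It is nonrandom. Its roots lie in that interval, so the moduli of the coefficients of $\Psi$ add up to at most $(CJ)^k$. For every realization, $\tilde x=\Psi(\tilde\bB\bA)\tilde\bB b$ satisfies
\[
\|x-\tilde x\|_{\bA}\le2\exp\big(-ck/\sqrt{J2^J}\big)\|x\|_{\bA}.
\]
The vector $\Psi(\bB\bA)\bB b$ belongs to the Krylov space over which $x_k$ minimizes the energy error, and its distance from $\tilde x$ is controlled by \eqref{eq:krylov}. Therefore
\[
\left(\E\frac{\|x-x_k\|_{\bA}^2}{\|x\|_{\bA}^2}\right)^{1/2}\le2\exp\Big(-\frac{ck}{\sqrt{J2^J}}\Big)+(CJ)^kk^{Ck}\exp\big(-c\,2^{(m-1)J}J^{-4}\big).
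\]
Fix $\varepsilon'>0$ with $\beta<1-(1+\varepsilon')/(2m-2)$, and choose $J$ with $2^{(m-1)J}\asymp k^{1+\varepsilon'}$. For large $k$ both terms are at most $\exp(-k^\beta)$. For the remaining $k$ we use $\|x-x_k\|_{\bA}\le\|x\|_{\bA}$. This proves the estimate. The operation count follows from Markov's inequality, since the setup and each iteration cost $O(n^m)$.
\end{proof}

\begin{remark}
The theorem allows any $\beta<1/2$ for $m=2$ and any $\beta<3/4$ for $m=3$. The right-hand side may depend on $n$ arbitrarily and needs no smoothness. By conditioning, it may also be random, provided that it is independent of $\cA$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Over-relaxation can give linear complexity to a V-cycle based entirely on plain aggregation, with the same number of smoothing steps on every level. For the block Toeplitz matrices satisfying \eqref{eq:symbol}, a family of smoothers $s_\nu$ contains an optimal one exactly when the root condition holds, and $2$ is the only constant over-relaxation factor that can be optimal. For the random operators satisfying (A1)--(A3) in dimension at least two, the cycle designed for the mean symbol may have an unbounded condition number. For each nonrandom right-hand side, PCG nevertheless converges in mean square independently of the matrix size.

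The analysis is restricted to cubes, second order problems and polynomial smoothers on the scalar levels. The constants depend on the contrast of the coefficients. We have not estimated $\nu_0$, we report no numerical experiments, and we do not claim that the exponents are sharp. Natural next questions are the effect of rounding errors on Theorem \ref{thm:pcg}, coefficients that are unbounded or have long-range correlations, and aggregates chosen adaptively from the matrix.

\end{document}
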